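# Sinusoids Plus Dither: The Cost of ReLU in Contrastive Learning with Noisy Gaussian Images

Claude

*Autonomous unpublished manuscript*

## Abstract

Are sinusoids still the best filters for contrastive learning when the nonlinearity is a ReLU? Torralba and Weiss found them optimal for a one-layer CNN with ReLU under noiseless augmentations, and with squaring under cyclic crops plus noise. We show that these results cannot be combined. For stationary Gaussian images, cyclic crops plus noise, and their GUPA loss, a bias-free ReLU CNN with sinusoids of distinct frequencies is suboptimal once the effective rank $R$ of the noisy images is large. It is beaten by filters that add a faint sinusoid to broadband *dither*.

We also determine how much can be gained. Suppose that the power spectrum decreases with frequency, and that the $K$ strongest frequencies have nearly equal power and are all used by waterfilling. Measure the loss in excess of the squaring optimum, in units where pure sinusoids lose a constant. With $K$ outputs and $K$ channels, the best ReLU CNN loses $\Theta(R^{-1/2})$ without biases and $\Theta(R^{-2/3})$ with biases. As $R$ grows, its filter responses draw a vanishing share of their variance from any one frequency, and its biases tend to $\pm1$ standard deviation. More channels bring the rate arbitrarily close to $R^{-1}$, which no shift-invariant bias-free ReLU network of any depth can pass. For one bias-free channel on white noise, with signal-to-noise ratio at least one and odd side length, we also find the exact leading constant.

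---

Contrastive learning (CL) trains an encoder to give similar outputs on two augmented views of an image while keeping different images apart (Chen et al., 2020). It yields useful features even when the training images are synthetic noise (Baradad et al., 2021). Torralba and Weiss (2026) explain this by solving for the optimal weights of a CNN made of a convolution, a pointwise nonlinearity, global average pooling and a linear projection. The filters are sinusoids, and the projection performs partial whitening.

Their theory treats two nonlinearities. For augmentations without noise, both squaring and ReLU are optimal with sinusoidal filters (their Theorems 3.1 and E.1), but any choice of admissible frequencies works. Noise makes the choice depend on the data, and their theorem for that case (Theorem 3.2) is restricted to squaring. Since ReLU networks also learn sinusoids in their experiments, it is natural to expect that the restriction can be dropped. In this paper we ask whether it can.

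Spectral theories of CL describe the optimum over unrestricted encoders (HaoChen et al., 2021; Balestriero and LeCun, 2022; Johnson et al., 2023), and it is known that restricting the architecture can change the answer (Saunshi et al., 2022). The closest work in method is that of Klindt, LeCun and Balestriero (2026). They use Hermite expansions to show that alignment on Gaussian data penalizes higher degrees, so that a nearly optimal encoder must be nearly linear. We use the same principle one degree higher, because shift invariance removes the linear features. The principle does not say how close to quadratic a ReLU CNN can be, or which filters get there. Those are the questions we answer. Departures from oscillating filters have been traced to non-Gaussian statistics (Ingrosso and Goldt, 2022), whereas our images are exactly Gaussian.

The mechanism is an old one from control theory: adding a rapidly varying signal, or dither, to the input of a sharp nonlinearity makes its average behavior smooth (Zames and Shneydor, 1976). A ReLU applied to a pure sinusoid measures amplitude, which is less stable under noise than power. A smoothed ReLU applied to a weak sinusoid measures power. The network has no source of randomness, but it can take its dither from the other frequencies of the image, and pooling then averages most of that dither away.

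For Gaussian images and cyclic crops plus noise, we prove the following.

- Without biases, sinusoids of distinct frequencies lose a constant relative to squaring, at every width. The excess loss of dithered sinusoids vanishes, in the same units, as the effective rank grows (Theorems 3.1 and 3.2).
- For decreasing spectra whose strongest frequencies are nearly tied and all in use, these constructions have the best possible rates at width $K$. Every network that attains those rates must spread its filter responses over many frequencies (Theorem 3.3).
- Under the same condition on the strongest frequencies, bias-free networks of any depth lose at least order $R^{-1}$, and $C$ sinusoids with biases lose at least order $C^{-5}$ (Theorem 3.4).
- For power-law spectra and $K\le2$, bias-free ReLU networks can asymptotically match squaring exactly when the power decays no faster than $1/f^2$ (Corollary 4.2).

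## 1. The Contrastive Loss and its Optimum with Squaring

Images are indexed by $\mathbb Z_n^2$ and have $N=n^2$ pixels. The image $x$ is real, centered, Gaussian and stationary. Its unitary DFT is $x^F$, and its expected power spectrum is $g(k)=E|x^F[k]|^2$. In this model the Gaussianity and independence of Fourier coefficients used by Torralba and Weiss hold exactly.

A *view* is made by shifting $x$ cyclically, adding white Gaussian noise of variance $\sigma^2>0$, and subtracting the mean pixel value. The last step removes the DC frequency. Two views $v,v'$ share $x$ and have independent noise. For $k\ne0$ put

$$
s(k)=g(k)+\sigma^2,\qquad \rho_k=\frac{g(k)}{s(k)},\qquad \nu_k=1-\rho_k=\frac{\sigma^2}{s(k)}.
$$

List the nonzero frequency pairs $\{\pm k_1\},\{\pm k_2\},\dots$ in order of decreasing $g$. A pair may have one element when $n$ is even. Let $K$ be the output dimension, and assume $g(k_K)>0$. Write $\rho=\rho_{k_1}$, $\nu=\nu_{k_1}$ and

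$$
R=\frac{\sum_{k\ne0}s(k)}{s(k_1)},\qquad \Delta=\rho^2\nu,\qquad \beta=\frac{g(k_1)}{g(k_K)}.
$$

The *effective rank* $R\ge1$ is the trace of the covariance of a view divided by its largest eigenvalue. We measure excess loss in units of $\Delta$. When $\rho\ge1/2$, this unit is within a constant factor of $2(1-\rho^2)$, the alignment loss of the best unit-variance feature.

An *encoder* is a square-integrable, shift-invariant map $y$ from views to $\mathbb R^K$ whose covariance satisfies $\operatorname{Tr}\Sigma_y=1$. Let $P_1\ge\dots\ge P_K$ be the eigenvalues of $\Sigma_y$, let $t>0$, and put $\epsilon=1/(2t)$. The Gaussian Uniformity Plus Alignment (GUPA) loss is

$$
L(y)=tE\|y(v)-y(v')\|^2+\sum_{i=1}^K U(P_i),\qquad
U(P)=-\tfrac12\log(P+\epsilon)-\tfrac12\frac{P}{P+\epsilon}.
$$

We compute $\Sigma_y$ on the views, since these are the inputs seen in training. Torralba and Weiss compute it on clean images in their appendix. With squaring, both conventions rank the frequencies by $g$.

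A *ReLU CNN of width $C$* is an encoder $y=W^T\phi$ with channels

$$
\phi_c(v)=\frac1N\sum_{m}\operatorname{ReLU}\big((h_c\star v)[m]-b_c\big),\qquad c=1,\dots,C.
$$

Convolution is circular, and filters may be as large as the image. Constant filters contribute nothing and are discarded. We scale every other filter so that its response $(h_c\star v)[m]$ has variance one, absorbing the factor in $W$. Thus $b_c$ is measured in standard deviations. The CNN is *bias-free* if every $b_c=0$.

### 1.1. Optimal Weights

Let $\mathcal H$ be the Hilbert space of centered, shift-invariant, square-integrable functions of a view. Define $M$ on $\mathcal H$ by $\langle f,Mf'\rangle=E[f(v)f'(v')]$. The shifts do not affect this expectation, so we omit them.

The standardized real Fourier coordinates $\xi_1,\dots,\xi_{N-1}$ of $v$ are independent standard Gaussians. Coordinate $a$ has correlation $\rho_a$ with the same coordinate of $v'$, where $\rho_a$ and $\nu_a$ refer to its frequency. Expand $f=\sum_\alpha \hat f_\alpha H_\alpha(\xi)$ in orthonormal Hermite polynomials, and let $f_j$ be the part of degree $|\alpha|=j$. Mehler's formula (see Janson, 1997) gives

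$$
\langle f,Mf\rangle=\sum_\alpha \hat f_\alpha^2\prod_a\rho_a^{\alpha_a}.
$$

The *type* of $\alpha$ is the list of its total degrees in each frequency pair. Shifts act orthogonally within each pair, so the component of $f\in\mathcal H$ of any given type is again in $\mathcal H$. Hence $\mathcal H$ has an eigenbasis for $M$ in which every element has a single type.

No nonzero linear function is shift-invariant, so $f_1=0$. Invariant quadratic forms are circulant, so the standardized powers

$$
e_i\ \propto\ |v^F[k_i]|^2-s(k_i)
$$

form an orthonormal basis in degree two. Their eigenvalues are $\mu_i=\rho_{k_i}^2$.

The next lemma is the waterfilling principle of Torralba and Weiss, in the form we need.

**Lemma 1.1.** *Let $S\subset\mathcal H$ be finite-dimensional. Let $\hat\mu_1\ge\hat\mu_2\ge\cdots$ be the eigenvalues of the compression of $M$ to $S$, padded with zeros. An encoder whose centered coordinates lie in $S$ satisfies*

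$$
L(y)\ge\sum_{i=1}^K\big[2tP_i(1-\hat\mu_i)+U(P_i)\big].\tag{1}
$$

*If $\dim S\ge K$, then for every probability vector $P$ some such encoder has loss equal to the right side.*

*Proof.* Center and rotate the output so that $y_i=\sqrt{P_i}f^{(i)}$, where the $f^{(i)}$ with $P_i>0$ are orthonormal. By Ky Fan's maximum principle, each partial sum of the $\langle f^{(i)},Mf^{(i)}\rangle$ is at most the corresponding partial sum of the $\hat\mu_i$. Summation by parts gives (1). Choosing eigenvectors gives equality. ∎

The centered outputs of a squaring CNN have degree two, and sinusoidal filters produce the $e_i$. Its optimal loss is therefore

$$
L_{\rm sq}=\min_{P\ge0,\ \sum P_i=1}\ \sum_{i=1}^K\big[2tP_i(1-\mu_i)+U(P_i)\big].\tag{2}
$$

The minimizer $P^*$ is unique because $U$ is strictly convex. We call $L(y)-L_{\rm sq}$ the *excess loss*.

### 1.2. Excess Loss and Higher Degrees

Our constructions work for every spectrum. Most of our lower bounds use the following assumption.

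**Assumption F (flat top).** $\beta\le5/4$ and $P_K^*>0$.

This always holds for $K=1$. It also holds, with $P_K^*=1/K$, whenever the $K$ strongest frequencies are tied. For fixed $K$ and $t$, it holds for large $n$ if $g(k)=g_0(k/n)$ for a fixed nonzero continuous $g_0$.

We use two quadratic forms on $\mathcal H$:

$$
\mathcal E(f)=\sum_\alpha\Big(\sum_a\alpha_a\nu_a\Big)\hat f_\alpha^2,\qquad
Q(f)=\frac1\nu\sum_{|\alpha|\ge3}\Big(\max_{a:\alpha_a>0}\nu_a\Big)\hat f_\alpha^2 .
$$

The first measures sensitivity to noise. The second measures the non-quadratic part of $f$, with extra weight on noisy frequencies. Since $\nu_a\ge\nu$,

$$
Q(f)\ge\|f\|^2-\|f_2\|^2,\qquad Q(f)\ge\frac{\mathcal E(f_4)}{4\nu}.\tag{3}
$$

**Lemma 1.2.** *Assume F. Let $y$ be any encoder, and let $S$ be the span of its centered coordinates. Then either*

$$
L(y)-L_{\rm sq}\ge c_0:=\frac{(P_K^*)^2}{16(1+\epsilon)^2},
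$$

*or $\dim S=K$ and every unit vector $f\in S$ satisfies*

$$
L(y)-L_{\rm sq}\ge\tfrac12\,tP_K^*\,\Delta\,Q(f).
$$

*Proof outline.* Under F, the top $K$ eigenvalues of $M$ are $\mu_1,\dots,\mu_K$, and they are separated from all eigenvalues of higher degree. An encoder pays a constant if it uses the wrong variances. Otherwise it pays the eigenvalue gap on every non-quadratic component. Appendix A has the full proof. ∎

## 2. Statistics of a Pooled ReLU Channel

The *profile* of a filter $h$ is the symmetric probability distribution

$$
p(k)\ \propto\ |h^F[k]|^2s(k)\quad(k\ne0),\qquad p(0)=0.
$$

It records the share of the response variance that comes from each frequency. Every symmetric distribution with $p(0)=0$ is the profile of some filter. A filter is a *sinusoid* if its profile is supported on one pair.

The autocorrelation of the response is $r(m)=\sum_kp(k)e^{2\pi i k\cdot m/n}$. Draw $\omega_1,\omega_2,\dots$ independently from $p$, and let $\mathcal Z_j$ be the event $\omega_1+\dots+\omega_j=0$. Put

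$$
V_j=\Pr(\mathcal Z_j)=\frac1N\sum_m r(m)^j .
$$

In particular $V_2=\sum_kp(k)^2$, which is at least $1/2$ for a sinusoid.

Let $\gamma$ be the standard normal density and $He_j$ the monic Hermite polynomials. Integrating by parts twice shows that, for $j\ge2$, the $j$th orthonormal Hermite coefficient of $\operatorname{ReLU}(\cdot-b)$ is $\lambda_j=\gamma(b)He_{j-2}(b)/\sqrt{j!}$. Define

$$
A_j=\frac{\lambda_j^2}{\lambda_2^2}=\frac{2He_{j-2}(b)^2}{j!},\qquad\text{so}\qquad
A_4=\frac{(b^2-1)^2}{12},\quad A_6=\frac{(b^4-6b^2+3)^2}{360}.\tag{4}
$$

For $b=0$, the odd $A_j$ vanish. Also $\sum_jjA_j\le\lambda_2^{-2}$, because ReLU is 1-Lipschitz. From now on a channel $\phi$ is centered and divided by $\lambda_2$.

**Lemma 2.1.** *The component of $\phi$ of a given type of degree $j\ge2$ has squared norm*

$$
A_j\Pr\big(\mathcal Z_j\text{ holds and }(\omega_1,\dots,\omega_j)\text{ has that type}\big).
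$$

*In particular, $\|\phi_j\|^2=A_jV_j$.*

*Proof.* Couple $\xi$ to a copy $\xi'$ with an arbitrary correlation $\tau_k=\tau_{-k}\in[0,1]$ in each pair. The two filter responses at lag $m$ have correlation $\sum_k\tau_kp(k)e^{2\pi ik\cdot m/n}$. Apply the one-dimensional Mehler formula and average over $m$ to get

$$
E[\phi(\xi)\phi(\xi')]=\sum_{j\ge2}A_j\,E\big[1_{\mathcal Z_j}\tau_{\omega_1}\cdots\tau_{\omega_j}\big].
$$

By the multivariate formula, the coefficient of each monomial in $\tau$ on the left is the squared norm of the component of that type. ∎

The next lemma needs the spectrum to fall off with frequency, as it does for natural images (Field, 1987).

**Assumption D (decreasing spectrum).** Each nonempty level set $\Lambda_\tau=\{k\ne0:s(k)>\tau\}$, together with $0$, is the image modulo $n$ of the lattice points in an origin-symmetric convex subset of $[-n/2,n/2]^2$.

This covers white noise and spectra whose level sets are discs, ellipses or diamonds.

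**Lemma 2.2.** *Assume D. For every profile and $j\in\{4,6\}$,*

$$
\frac1\nu E\Big[1_{\mathcal Z_j}\max_{i\le j}\nu_{\omega_i}\Big]\ \ge\ \max\Big\{V_2^{j/2},\ \frac1{288R}\Big\}.
$$

*Proof.* The left side is at least $V_j$, and Jensen's inequality applied to $r^2$ gives $V_j\ge V_2^{j/2}$.

For the second bound we first count sums of frequencies. Let $\mathcal D$ be the convex set for a nonempty $\Lambda_\tau$. Two lattice points of $3\mathcal D$ that agree modulo 6 differ by six times a lattice point of $\mathcal D$. Hence $|3\mathcal D\cap\mathbb Z^2|\le36|\mathcal D\cap\mathbb Z^2|$. Reduction modulo $n$ is at most four-to-one on the square, so

$$
|\Lambda_\tau+\Lambda_\tau|\le|\Lambda_\tau+\Lambda_\tau+\Lambda_\tau|\le144(|\Lambda_\tau|+1)\le288|\Lambda_\tau|.
$$

Let $\bar s(k)$ be the maximum of $\min_i s(l_i)$ over all ways of writing $k$ as a sum of $j/2$ nonzero frequencies $l_i$. Set $\bar s(k)=0$ if there is none. Then $\{\bar s>\tau\}$ is the $(j/2)$-fold sumset of $\Lambda_\tau$. Integrating over $\tau$ gives $\sum_k\bar s(k)\le288R\,s(k_1)$.

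Let $\bar p$ be the symmetric law of $\omega_1+\dots+\omega_{j/2}$. When this sum equals $k$, we have $\max_i\nu_{\omega_i}\ge\sigma^2/\bar s(k)$. By Cauchy–Schwarz,

$$
E\Big[1_{\mathcal Z_j}\max_i\nu_{\omega_i}\Big]\ge\sigma^2\sum_{k:\bar s(k)>0}\frac{\bar p(k)^2}{\bar s(k)}\ge\frac{\sigma^2}{\sum_k\bar s(k)}\ge\frac{\nu}{288R}.\qquad∎
$$

The two bounds pull in opposite directions. The useful, quadratic part of a channel has squared norm $V_2$. A concentrated profile makes the first bound large relative to $V_2$, and a diffuse profile makes the second one large.

## 3. Optimal ReLU Networks for Contrastive Learning with Noise

We begin with the network that is optimal when there is no noise.

**Theorem 3.1 (sinusoids).** *For every spectrum and every width, a bias-free ReLU CNN whose filters are sinusoids of distinct frequency pairs satisfies*

$$
L(y)-L_{\rm sq}\ge\frac{2t}{17K}\,\Delta .
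$$

*Proof.* A sinusoid has either $V_2=1/2$ and $V_4\ge3/8$, or $V_2=V_4=1$. Since $A_4=1/12$, Lemma 2.1 gives $\|\phi_4\|^2\ge\|\phi_2\|^2/16$. So at least $1/17$ of the channel's variance has degree four or more. At frequency $k$, its correlation between views is at most $(16\rho_k^2+\rho_k^4)/17$, which increases with $\rho_k$.

Different frequency pairs are independent, so the channels diagonalize the compression of $M$ to their span. Thus $\hat\mu_i\le\mu_i$ for all $i\le K$, and $\hat\mu_1\le\mu_1-\Delta/17$. Apply (1) with $P_1\ge1/K$. ∎

A *dithered sinusoid* is the sum of a sinusoid at one of $k_1,\dots,k_K$ and a filter with constant gain on all nonzero frequencies outside these $K$ pairs. The phases of the second filter are arbitrary. With zero phases it is close to an impulse, and with random phases it looks like white noise.

**Theorem 3.2 (dither).** *For every spectrum and every integer $q\ge1$, there is a bias-free ReLU CNN with at most $qK$ dithered sinusoids such that*

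$$
L(y)-L_{\rm sq}\le B_q\,tK^2\beta\,\Delta\,R^{-q/(q+1)},
$$

*where $B_q$ depends only on $q$. If none of $k_1,\dots,k_K$ has order 3 or 5 in $\mathbb Z_n^2$, the bound for $q=2$ is also achieved with $K$ channels that all have $b=1$.*

*Proof outline.* Give the sinusoid a share $\theta$ of the profile. Averaging over the dither multiplies the degree-$j$ part of the sinusoidal channel by $\theta^{j/2}$. The quadratic part then has variance of order $\theta^2$, and the first distortion has variance of order $\theta^4$. The dither that survives pooling costs order $1/R$. The relative cost $(\theta^4+1/R)/\theta^2$ is smallest at $\theta=R^{-1/4}$. The bias $b=1$ removes the fourth-degree term by (4), and $q$ channels can cancel $q-1$ distortion terms. Appendix B has the full proof. ∎

The condition on orders is automatic when $n$ is a power of two. Together, the two theorems show that *$K$ dithered filters beat any number of bias-free sinusoids of distinct frequencies once $R$ exceeds a threshold depending only on $K$ and $\beta$.* This holds at every noise level and temperature.

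### 3.1. Matching Lower Bounds

We now show that no other filters improve on these rates. In this subsection, $c>0$ depends only on $t$ and $P_K^*$.

**Theorem 3.3 (width $K$).** *Assume F and D. Every ReLU CNN of width $K$ satisfies*

$$
L(y)-L_{\rm sq}\ \ge\
\begin{cases}
c\,\Delta R^{-1/2}&\text{if it is bias-free},\\
c\,\Delta R^{-2/3}&\text{with arbitrary biases}.
\end{cases}
$$

*Moreover, fix $B>0$ and let $R$ be large enough in terms of $B,t,P_K^*$. The following hold for every channel, with implied constants depending on these three numbers.*

1. *If the CNN is bias-free and has excess loss at most $B\Delta R^{-1/2}$, then $V_2=\Theta(R^{-1/2})$ and $\max_kp(k)=O(R^{-1/4})$.*
2. *If it has excess loss at most $B\Delta R^{-2/3}$, then $V_2=\Theta(R^{-1/3})$, $\max_kp(k)=O(R^{-1/6})$ and $|b|=1+O(R^{-1/6})$.*

*Proof.* In the first alternative of Lemma 1.2, the lower bounds hold because $\Delta\le1\le R$, and the hypotheses of 1 and 2 fail for large $R$. In the second alternative, the $K$ outputs span the same space as the $K$ channels. The lemma then applies to $f=\phi/\|\phi\|$ for each channel $\phi$.

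Put $Y=Q(\phi)/V_2$. By (3), $\|\phi\|^2\le V_2+Q(\phi)$, so

$$
L(y)-L_{\rm sq}\ge\tfrac12tP_K^*\Delta\,\frac{Y}{1+Y}.\tag{5}
$$

Lemmas 2.1 and 2.2 give

$$
Y\ge\frac{A_4}{2}\Big(V_2+\frac1{288RV_2}\Big)+\frac{A_6}{2}\Big(V_2^2+\frac1{288RV_2}\Big).\tag{6}
$$

For $b=0$, the first term is at least $(288R)^{-1/2}/12$. For general $b$, the two polynomials in (4) have no common root, so $A_4+A_6$ is bounded below by a positive absolute constant. Since $V_2\ge V_2^2$, we get $Y=\Omega\big(V_2^2+1/(RV_2)\big)=\Omega(R^{-2/3})$. Substituting in (5) proves both lower bounds.

Under the hypothesis of 1, (5) forces $Y=O(R^{-1/2})$. The first term of (6) then gives $V_2=\Theta(R^{-1/2})$.

Under the hypothesis of 2, we get $Y=O(R^{-2/3})$, and hence $V_2=\Theta(R^{-1/3})$. Then $A_4V_2\le2Y$ gives $(b^2-1)^2=O(R^{-1/3})$. In both cases $\max_kp(k)\le\sqrt{V_2}$. ∎

Theorem 3.2 shows that optimal networks meet these hypotheses, subject to its condition on orders in the case with biases. So the optimal filters are far from pure sinusoids: *no frequency supplies more than a vanishing share of the response variance.*

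It remains to ask what width and depth can do. Call an encoder *homogeneous* if $y(av)=ay(v)$ for all $a>0$. Every shift-invariant network built from linear maps, ReLUs and average or max pooling, without biases, is homogeneous.

**Theorem 3.4 (any width).** *Assume F.*

1. *Every homogeneous encoder has excess loss at least $c\,\Delta R^{-1}$.*
2. *Every ReLU CNN with $C$ sinusoidal filters, with arbitrary frequencies, phases and biases, has excess loss at least $c\,\Delta C^{-5}$.*

*Proof outline.* Homogeneity ties the second-degree part of a function to its fourth-degree part, which forces $Q\ge1/(13R)$. For sinusoids, the output at each frequency is an average of one piecewise linear function with at most $C$ knots. Testing it against bumps placed between the knots shows that it cannot be too close to a quadratic. Appendix C has the full proof. ∎

Thus the limiting exponent 1 in Theorem 3.2 cannot be improved by any bias-free ReLU architecture. Also, sinusoids with biases need width $\Omega(R^{2/15})$ to reach the rate $R^{-2/3}$ of $K$ dithered filters.

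## 4. Examples

For white noise and one output, squaring has no preferred filter, because every quadratic feature has the same correlation $\rho^2$. ReLU breaks this tie, and we can say how. Define

$$
\kappa=\frac{12\Big[(\pi-2)\rho^2-2\big(\rho\arcsin\rho+\sqrt{1-\rho^2}-1\big)\Big]}{\rho^2(1-\rho^2)}.
$$

**Theorem 4.1 (white noise).** *Let $g$ be constant with $g\ge\sigma^2$, both fixed, and let $n\to\infty$ through odd values. Among bias-free ReLU CNNs with $C=K=1$, the minimal excess loss is*

$$
(1+o(1))\ t\rho^2(1-\rho^2)\sqrt{\frac{\kappa}{6N}} .
$$

*Every sequence of optimal filters has the following properties.*

1. *One pair $\{\pm k\}$ carries a share $(1+o(1))\big(8\kappa/(3N)\big)^{1/4}$ of the profile, and all other frequencies together contribute $o(V_2)$ to $V_2$.*
2. *The response is asymptotically white: $\max_{m\ne0}|r(m)|\to0$.*
3. *The correlation of the channel with the power $|v^F[k]|^2$ tends to one.*

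*Proof outline.* Split the profile into peaks and a diffuse part, and count quadruples of frequencies that sum to zero. This bounds the loss by a function of two variables. Its unique minimum has all of $V_2$ in the peaks, and equality in the count requires a single pair. Appendix D has the full proof. ∎

So the optimal ReLU channel still measures a single frequency. It measures power rather than amplitude, and it does so with a filter that is almost entirely dither.

Our second example is fractal noise, with frequencies represented in $[-n/2,n/2]^2$.

**Corollary 4.2 (power laws).** *Let $g(k)=(n/\|k\|)^\eta$. Fix $\eta\ge0$, $\sigma$, $t$ and $K$, and let $n\to\infty$.*

1. *If $\eta\le2$, then for large $n$ some bias-free ReLU CNN of width $K$ beats every network in Theorem 3.1.*
2. *If $K\le2$, the minimal excess loss of a bias-free ReLU CNN of width $K$, divided by $\Delta$, is $\Theta(n^{\eta/2-1})$ for $\eta<2$, $\Theta(1/\sqrt{\log n})$ for $\eta=2$, and $\Theta(1)$ for $\eta>2$. In the last case every homogeneous encoder has excess loss $\Omega(\Delta)$.*

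*Proof.* We have

$$
\sum_{k\ne0}\|k\|^{-\eta}\le R\le\sum_{k\ne0}\|k\|^{-\eta}+\sigma^2n^{2-\eta}.
$$

So $R$ has order $n^{2-\eta}$, $\log n$ and $1$ in the three cases. Assumption D holds, and $\beta\le K^\eta$ for large $n$. For $K\le2$ we have $\beta=1$ and $P_K^*=1/K$, because $(1,0)$ and $(0,1)$ are tied. Apply Theorems 3.1–3.4. ∎

The critical exponent $\eta=2$ is the one usually associated with natural images.

## 5. Limitations and Extensions

Our results concern global optima of the GUPA loss for Gaussian images and cyclic crops. We have run no experiments. The experiments of Torralba and Weiss use small filters, ordinary crops and gradient descent, so our theorems do not predict their outcome. The lower bounds cover small circular filters as a special case, but the constructions use full-size filters.

The gain from dither is moderate. For weak noise, the amplitude of a Fourier coefficient has $1/(4-\pi)\approx1.16$ times the alignment loss of its power, at equal variance. Outside Theorem 4.1 we have not optimized constants. At $\eta=2$, where $R$ grows logarithmically, our guarantees require images far larger than those used in practice.

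Three questions remain open. We do not know the exact exponent at a fixed width larger than $K$. We do not know whether Theorem 4.1 holds at all lower signal-to-noise ratios. Finally, we have no general lower bound without Assumption F. Some condition of that kind is needed for $L_{\rm sq}$ to be the right benchmark: if $\mu_K<\rho^4$, a fourth-degree function of the strongest frequency is better aligned than $e_K$.

## 6. Conclusion

We asked whether the optimality of sinusoids under noise extends from squaring to ReLU. It does not, even for Gaussian images. A ReLU network can approach the same partially whitened power measurements, but at width $K$, under our assumptions on the spectrum, it must spread each filter response over many frequencies to do so. The effective rank measures how much dither the image can supply, and it determines the remaining loss up to constants.

# Appendix

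## A. From Excess Loss to Higher Degrees

*Proof of Lemma 1.2.* Since $\rho_{k_K}/\rho=1/(1+(\beta-1)\nu)\ge1-\nu/4$, we have $\mu_K\ge\rho^2(1-\nu/2)$.

Let $|\alpha|\ge3$ and put $\bar\nu=\max_{a:\alpha_a>0}\nu_a\ge\nu$. One factor of $\prod_a\rho_a^{\alpha_a}$ equals $1-\bar\nu$, and at least two others are at most $\rho$. Therefore

$$
\mu_K-\prod_a\rho_a^{\alpha_a}\ \ge\ \rho^2(\bar\nu-\nu/2)\ \ge\ \tfrac12\rho^2\bar\nu.\tag{7}
$$

So $\mu_1,\dots,\mu_K$ are the top eigenvalues of $M$ on $\mathcal H$, and the min–max principle gives $\hat\mu_i\le\mu_i$.

On $[0,1]$ we have $U''\ge1/(2(1+\epsilon)^2)$. By (1) and strong convexity of the objective in (2),

$$
L(y)-L_{\rm sq}\ge2t\sum_{i\le K}P_i(\mu_i-\hat\mu_i)+\frac{\|P-P^*\|^2}{4(1+\epsilon)^2}.
$$

If $P_K<P_K^*/2$, the last term is at least $c_0$. Otherwise $\dim S=K$, and the first term is at least $tP_K^*\sum_i(\mu_i-\hat\mu_i)$.

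Extend $e_1,\dots,e_K$ to an orthonormal eigenbasis $(\tilde e_l)$ of $\mathcal H$ whose elements each have a single type. Call the eigenvalues $\tilde\mu_l$. Let $w_l\in[0,1]$ be the squared norm of the projection of $\tilde e_l$ onto $S$, so that $\sum_lw_l=K$. Then

$$
\sum_{i\le K}(\mu_i-\hat\mu_i)=\sum_{l\le K}\mu_l(1-w_l)-\sum_{l>K}\tilde\mu_lw_l\ \ge\ \sum_{l>K}(\mu_K-\tilde\mu_l)w_l .
$$

Every term on the right is nonnegative, and $w_l\ge\langle f,\tilde e_l\rangle^2$ for each unit $f\in S$. Keeping the terms of degree at least three and applying (7) leaves at least $\Delta Q(f)/2$. ∎

## B. Dithered Sinusoids

*Proof of Theorem 3.2.* We construct features $f^{(i)}=e_i+\psi^{(i)}$, for $i\le K$, in the span of the channels. Each $\psi^{(i)}$ will be orthogonal to $e_1,\dots,e_K$ and satisfy

$$
\mathcal E(\psi^{(i)})=O_q\big(K\beta\nu R^{-q/(q+1)}\big).\tag{8}
$$

Throughout, $b\in\{0,1\}$, so $\sum_jjA_j=O(1)$. Note also that $\nu_{k_i}\le\beta\nu$.

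**Pure sinusoids.** Let $\delta_i$ be uniform on $\{\pm k_i\}$, and let $\chi$ be the channel of the cosine with this profile. By Lemma 2.1, $\chi_2$ is a multiple of $e_i$ with $\|\chi_2\|^2\ge1/2$, and

$$
\mathcal E(\chi_j)=j\nu_{k_i}A_j\,\delta_i^{*j}(0)\le jA_j\beta\nu .\tag{9}
$$

If $R<4K$, a multiple of $\chi$ already satisfies (8), so we use no dither. From now on assume $R\ge4K$.

**One dithered channel.** Let $u$ be the distribution proportional to $s(k)$ on the nonzero frequencies outside the $K$ selected pairs. Its normalizer is at least $(R-2K)s(k_1)\ge Rs(k_1)/2$. Hence

$$
u(k)\le2/R,\qquad \nu_ku(k)\le2\nu/R.\tag{10}
$$

Take a filter with profile $p=\theta\delta_i+(1-\theta)u$ and zero phase at $\pm k_i$. It is a dithered sinusoid, because $|h^F|^2\propto p/s$.

Write its channel as $\phi=\phi^\circ+\phi^\bullet$, where $\phi^\circ$ is the conditional expectation given $v^F[k_i]$. For a standard Gaussian $z'$ we have $E\,H_j(\sqrt\theta z+\sqrt{1-\theta}z')=\theta^{j/2}H_j(z)$. Thus

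$$
\phi^\circ=\sum_{j\ge2}\theta^{j/2}\chi_j.\tag{11}
$$

Every type in $\phi^\bullet$ involves a frequency in the support of $u$. So $\phi^\bullet$ is orthogonal to $e_1,\dots,e_K$. By Lemma 2.1 and symmetry of the draws,

$$
\mathcal E(\phi^\bullet)=\sum_jjA_j\,E\big[\nu_{\omega_1};\ \mathcal Z_j,\ \text{at least one of the }j\text{ draws comes from }u\big].
$$

We split the expectation according to the first draw.

- If $\omega_1$ comes from $u$, the contribution is at most $\sum_k\nu_ku(k)\,p^{*(j-1)}(-k)\le2\nu/R$, by (10).
- If $\omega_1=\pm k_i$, condition on which draws come from $u$, and on the values of all draws except one of those. Then $\mathcal Z_j$ has probability at most $\max u\le2/R$. The contribution is at most $2\beta\nu/R$.

Therefore, uniformly in $\theta$,

$$
\mathcal E(\phi^\bullet)=O(\beta\nu/R).\tag{12}
$$

**Cancelling distortion.** For $b=0$ we use Richardson extrapolation. Take $q$ channels with shares $\theta l/q$, for $l=1,\dots,q$. Combine them with weights $w_l$ that solve the nonsingular Vandermonde system

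$$
\sum_{l=1}^qw_l\,(l/q)^a=1_{\{a=1\}},\qquad a=1,\dots,q.
$$

The odd $\chi_j$ vanish, and by (11) the weights cancel $\chi_4,\dots,\chi_{2q}$. The combination is therefore $\theta\chi_2+\psi$, with $\psi$ orthogonal to $e_1,\dots,e_K$. By (9), (12) and the triangle inequality for $\sqrt{\mathcal E}$,

$$
\mathcal E(\psi)=O_q\big(\beta\nu(\theta^{2q+2}+1/R)\big).\tag{13}
$$

For $b=1$ we use one channel. Here $\chi_4=0$ because $A_4=0$. The condition on the order of $k_i$ gives $\delta_i^{*3}(0)=\delta_i^{*5}(0)=0$, so $\chi_3=\chi_5=0$ as well. Hence (13) holds with $q=2$.

In both cases, choose $\theta=R^{-1/(2q+2)}$ and divide by the coefficient of $e_i$. This gives (8).

**The loss.** Since $\prod_a\rho_a^{\alpha_a}\ge\rho^2\prod_a\rho_a^{\alpha_a}\ge\rho^2(1-\sum_a\alpha_a\nu_a)$, every $\psi\in\mathcal H$ satisfies

$$
\langle\psi,(\rho^2-M)\psi\rangle\le\rho^2\mathcal E(\psi).
$$

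Let $f=\sum_{l\le i}a_lf^{(l)}$ with $\sum a_l^2=1$, and put $\psi=\sum_{l\le i}a_l\psi^{(l)}$. Then $\|f\|\ge1$, and

$$
\langle f,(\mu_i-M)f\rangle\le\langle\psi,(\rho^2-M)\psi\rangle\le\rho^2K\max_l\mathcal E(\psi^{(l)}).
$$

By the min–max principle, the span of the $K$ features has $\hat\mu_i\ge\mu_i-O_q\big(K^2\beta\Delta R^{-q/(q+1)}\big)$. Lemma 1.1 with $P=P^*$ completes the proof. ∎

## C. Lower Bounds at Any Width

*Proof of Theorem 3.4.* By Lemma 1.2, it suffices to bound $Q(f)$ from below for a unit vector $f$ in the span of the centered outputs.

**Homogeneous encoders.** Here $f=F-EF$, where $F(a\xi)=aF(\xi)$ for $a>0$. Let $\gamma$ now denote the standard Gaussian density on $\mathbb R^{N-1}$. For any polynomial $G$, a change of variables gives

$$
a\,E[FG]=\int F(\xi)\,G(\xi/a)\,a^{-(N-1)}\gamma(\xi/a)\,d\xi .
$$

We may differentiate at $a=1$, because $F$ is integrable on the sphere and grows linearly along rays. This yields

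$$
E[FG]=E\big[F\,\big(\|\xi\|^2-(N-1)-\xi\cdot\nabla\big)G\big].
$$

Let $\partial_a^*=\xi_a-\partial_a$ be the adjoint of $\partial_a$. It raises the Hermite degree by one. The operator on the right equals $\sum_a(\partial_a^*)^2+\sum_a\partial_a^*\partial_a$, and the second sum multiplies a function of Hermite degree $j$ by $j$. Taking $G=f_2$ gives

$$
\|f_2\|^2=-\sum_a\langle\partial_af_4,\partial_a^*f_2\rangle .
$$

Now $\sum_a\nu_a\|\partial_af_4\|^2=\mathcal E(f_4)$, $\|\partial_a^*f_2\|^2\le3\|f_2\|^2$ and $\sum_a1/\nu_a=R/\nu$. By Cauchy–Schwarz,

$$
\|f_2\|^4\le\mathcal E(f_4)\cdot\frac{3R}{\nu}\|f_2\|^2 .
$$

By (3), $Q(f)\ge\max\{\|f_2\|^2/(12R),\ 1-\|f_2\|^2\}\ge1/(13R)$.

**Sinusoids with biases.** Here $f$ is a sum of independent centered terms, one for each frequency pair. By (3), it suffices to show that each term $F$ satisfies

$$
\sum_{j\ge3}\|F_j\|^2=\Omega(C^{-5})\,\|F_2\|^2.\tag{14}
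$$

Let $\psi(z)=\sum_lw_l\operatorname{ReLU}(z-b_l)$, where the sum runs over the channels at this frequency with their weights in $F$. Let $\hat\psi_j$ be its Hermite coefficients.

Average $F$ over all rotations of the two Fourier coordinates of the pair. This is an orthogonal projection that preserves degrees and fixes $F_2$. It also removes the phases of the filters. Up to a constant, the result is the average of $\psi(\langle\xi,e\rangle)$ over unit vectors $e$ in the plane. For even $j$, its degree-$j$ part has squared norm $\hat\psi_j^2\binom j{j/2}2^{-j}$. If the pair has one element, $F$ is the centered even part of $\psi$, and this squared norm is $\hat\psi_j^2$. In both cases,

$$
\|F_2\|^2\le\hat\psi_2^2,\qquad \sum_{j\ge3}\|F_j\|^2\ge\sum_{j\ge4\text{ even}}\frac{\hat\psi_j^2}{\sqrt{2j}}.\tag{15}
$$

Divide $[0,1]$ into $2C$ equal intervals. At least $C$ of them contain no $|b_l|$ in their interior. Fix a smooth nonnegative bump of height one supported in $(0,1)$. Let $G$ be the even function formed by placing a horizontally rescaled copy on each of these intervals and reflecting. Put $\zeta=G''/\gamma$. Then $\int G=\Omega(1)$, and in $L^2(\gamma)$ we have $\|\zeta\|=O(C^2)$ and $\|\zeta'\|=O(C^3)$.

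Since $\psi$ is affine on each chosen interval and its mirror image, $\langle\psi,\zeta\rangle=\int\psi G''=0$. The function $\zeta$ is even, with $\hat\zeta_0=0$ and $\hat\zeta_2=\sqrt2\int G$. By Cauchy–Schwarz,

$$
\hat\psi_2^2\,\hat\zeta_2^2\le\Big(\sum_{j\ge4\text{ even}}\frac{\hat\psi_j^2}{\sqrt j}\Big)\Big(\sum_j\sqrt j\,\hat\zeta_j^2\Big).
$$

The last factor is at most $\|\zeta\|\|\zeta'\|=O(C^5)$, because $\sum_jj\hat\zeta_j^2=\|\zeta'\|^2$. Together with (15), this proves (14). ∎

## D. The Optimal Filter for White Noise

*Proof of Theorem 4.1.* All sums over $j$ below run over even integers. By Lemma 2.1, the excess loss is $2t\,\Gamma(p)$, where

$$
\Gamma(p)=\frac{\sum_{j\ge4}A_j(\rho^2-\rho^j)V_j}{V_2+\sum_{j\ge4}A_jV_j}.
$$

This function is continuous on the compact set of profiles, so it has a minimizer.

**Constants.** By (4), the second derivative of $\sum_{j\ge2}A_j\rho^j$ is $2/\sqrt{1-\rho^2}$. The series therefore equals $2(\rho\arcsin\rho+\sqrt{1-\rho^2}-1)$, and $\sum_{j\ge4}A_j=\pi-3$. With $A=\rho^2(1-\rho^2)/12$, it follows that

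$$
\sum_{j\ge4}A_j(\rho^2-\rho^j)=\kappa A .
$$

The $j=4$ term equals $A$. For $j\ge6$ we have $(\rho^2-\rho^j)/(\rho^2-\rho^4)\ge1+\rho^2$. Since $\rho\ge1/2$,

$$
\kappa\ge12\Big[(\pi-3)+\tfrac14\big(\pi-3-\tfrac1{12}\big)\Big]>1.87>1+\tfrac{\sqrt3}2.\tag{16}
$$

Put $\ell=\sqrt{6\kappa}$. The claimed minimum is equivalent to $\min\Gamma=(1+o(1))A\ell/\sqrt N$.

**Upper bound.** Put mass $\theta=(8\kappa/(3N))^{1/4}$ on one pair, and spread the rest uniformly over all nonzero frequencies. For $m\ne0$ we have $r(m)=\theta\cos(2\pi k\cdot m/n)+O(1/N)$. Since $n$ is odd,

$$
V_2=\frac{\theta^2}2+O(1/N),\qquad V_4=\frac1N+\frac{3\theta^4}8+o(1/N),
$$

and $V_j=1/N+O(\theta^6)$ uniformly for $j\ge6$. Substituting gives $\Gamma=(1+o(1))A\ell/\sqrt N$.

**Reduction to a fourth moment.** Let $p$ be a minimizer. For even $j\ge4$ we have $1/N\le V_j\le V_4$. Hence $\Gamma=O(N^{-1/2})$ implies $V_4/V_2=O(N^{-1/2})$. Since $V_4\ge\max\{V_2^2,1/N\}$, it follows that $V_2=\Theta(N^{-1/2})$. Therefore

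$$
\frac{\sqrt N\,\Gamma}{A}\ge(1-o(1))\,\frac{\kappa-1+NV_4+12A_6(NV_6-1)}{\sqrt N\,V_2}.\tag{17}
$$

**Counting quadruples.** Write $p=a+w$, where $a$ is the restriction of $p$ to the frequencies with $p(k)>N^{-3/8}$. Put

$$
X=\sqrt N\sum_ka(k)^2,\qquad Z=\sqrt N\sum_kw(k)^2 .
$$

Then $X+Z=\sqrt NV_2=\Theta(1)$, and $\sum a\le N^{3/8}V_2\to0$. Since $a$ and $w$ are nonnegative,

$$
NV_4\ge Na^{*4}(0)+6XZ+Nw^{*4}(0).
$$

There are three ways to split a quadruple into two opposite pairs. By inclusion–exclusion, every nonnegative symmetric function $u$ satisfies

$$
u^{*4}(0)\ge3\Big(\sum u^2\Big)^2-3\sum u^4.\tag{18}
$$

Because $n$ is odd, every pair has two elements, so $\sqrt N\max a^2\le X/2$. Thus

$$
Na^{*4}(0)\ge3X^2-3X\sqrt N\max a^2\ge\tfrac32X^2.\tag{19}
$$

For $w$ we have $N\sum w^4\le N^{1/4}V_2\to0$, so (18) gives $Nw^{*4}(0)\ge3Z^2-o(1)$.

There is a second bound for $w$. Let $r_w(m)=\sum_kw(k)e^{2\pi ik\cdot m/n}$, so that $Nw^{*4}(0)=\sum_mr_w(m)^4$. The term $m=0$ is $1-o(1)$. By Cauchy–Schwarz and Parseval, the other terms sum to at least $Z^2-o(1)$. Altogether,

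$$
NV_4\ge\tfrac32X^2+6XZ+\max\{3Z^2,1+Z^2\}-o(1).\tag{20}
$$

**A two-variable inequality.** We claim that for $X,Z\ge0$,

$$
\Phi(X,Z):=\kappa-1+\tfrac32X^2+6XZ+\max\{3Z^2,1+Z^2\}-\ell(X+Z)\ge0,
$$

with equality only at $(\ell/3,0)$.

If $6Z\le\ell$, bound the maximum below by $1+Z^2$ and complete the square:

$$
\Phi\ge\tfrac32\Big(X-\frac{\ell-6Z}3\Big)^2+Z(\ell-5Z).
$$

This is nonnegative and vanishes only at $(\ell/3,0)$.

If $6Z>\ell$, then $\Phi\ge J(Z):=\kappa-1+\max\{3Z^2,1+Z^2\}-\ell Z$. For $\kappa\le3$, the convex function $J$ is smallest at $Z=1/\sqrt2$. Its value there is $\kappa+\frac12-\sqrt{3\kappa}$, which is positive by (16). For $\kappa>3$, it is smallest at $Z=\ell/6$, with value $\kappa/2-1>0$. This proves the claim.

By (17) and (20), we conclude that $\sqrt N\,\Gamma/A\ge\ell-o(1)$, matching the upper bound.

**The minimizers.** Since the bounds match, the slack in each step tends to zero. The points $(X,Z)$ are bounded, so $X\to\ell/3$ and $Z\to0$.

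Asymptotic equality in (19) gives $\sqrt N\max a^2\to\ell/6$. One pair $\{\pm k\}$ therefore contributes $(1-o(1))V_2$ to $V_2$. Its mass is

$$
2p(k)=(1+o(1))\Big(\frac{8\kappa}{3N}\Big)^{1/4},
$$

which is statement 1. The unused term in (17) gives $\sum_{m\ne0}r(m)^6=NV_6-1\to0$, which is statement 2.

Finally, the coefficient of $\phi$ on the standardized power at $k$ is positive. By Lemma 2.1, its square is $2p(k)^2=(1-o(1))V_2=(1-o(1))\|\phi\|^2$. This is statement 3. ∎
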